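# Distributionally robust chance-constrained Markov decision processes with observed rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributionally robust chance-constrained Markov decision process, the reward vector is drawn once from a partially known distribution. The controller maximizes the expected discounted reward that can be guaranteed with a given confidence. The known reformulations concern policies that never look at the rewards they collect. We ask what happens when they may, and find three different answers. For the moments based uncertainty sets, with one exception, observation does not change the optimal value, and the problem is solvable in polynomial time. For the exception (known mean, known covariance and nonnegative support) and for Wasserstein balls, the problem is PSPACE-complete. For $\phi$-divergence balls around a normal distribution, a second-order cone program turns into an NEXP-complete problem. This holds even when the nominal rewards are independent standard normal variables, and also without any ambiguity. The hardness results hold for polynomially bounded data and inverse polynomial accuracy.

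**Keywords:** Markov decision processes, Distributionally robust chance constraints, Percentile optimization, Value of information, Computational complexity.

## 1 Introduction

A Markov decision process (MDP) has a finite state space $S$, finite action sets $A(s)$, transition probabilities $p(s,a,s')$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. Let $n$ be the number of state-action pairs. For a reward vector $r\in\mathbb R^n$, a history dependent policy earns
$$(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^t r(X_t,A_t)=\rho^{\mathrm T}r,$$
where $\rho$ is its occupation measure. The occupation measures are probability vectors and form a polytope $\mathcal Q_\alpha(\gamma)$ [2]. We write $V^*(r)=\max_{\rho\in\mathcal Q_\alpha(\gamma)}\rho^{\mathrm T}r$.

Delage and Mannor [10] let the reward vector $\hat R$ be random and constant in time, and maximized a quantile of $\rho^{\mathrm T}\hat R$. They obtained a second-order cone program (SOCP) for normal rewards and NP-hardness for discrete ones. Nguyen, Lisser and Singh [16] introduced the distributionally robust chance-constrained MDP (DRCCMDP), in which the distribution of $\hat R$ ranges over an uncertainty set. Under full support, their moments based and $\phi$-divergence based sets give the same SOCP up to one coefficient. Their Wasserstein set gives a mixed-integer SOCP.

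In these models a history records states and actions only. However, a controller normally sees the rewards it receives, such as the repair bills in the machine replacement problem of [16]. Since $\hat R$ does not change, this information can be used later. We ask whether it improves the guarantee, and whether the reformulations survive.

The closest earlier results are the following. Benyamine et al. [6] characterize the risk measures of model uncertainty that admit dynamic programming, and list percentile optimization as NP-hard. Adaptive control against an explicit list of models is PSPACE-hard [21], and its finite-horizon max-min version is PSPACE-complete even under partial observation [8]. NEXP-completeness is known for control by several agents with different information [7]. Aigner et al. [1] study the value of information under ambiguity for expected costs, without chance constraints. To our knowledge, no NEXP-hardness result has been published for the percentile criterion.

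Our contributions are listed below.

1. For all moments based sets of [16] except one, even advance knowledge of $\hat R$ does not improve the guarantee. For the remaining set, the problem is PSPACE-complete.
2. For $\phi$-divergence sets, the problem is NEXP-complete. This is our main result. It needs only one controller, known transitions, observed states and independent $\mathcal N(0,1)$ rewards, and it covers the model of [10].
3. For Wasserstein sets around an empirical distribution, the problem is PSPACE-complete under both supports.

Section 2 defines the problem. Sections 3 and 4 treat the two families of uncertainty sets. Section 5 gives an example, and Section 6 concludes.

## 2 DRCCMDP with observed rewards

From now on, a *policy* $\pi$ chooses $a_t$ as a Borel function of
$$(s_0,a_0,r(s_0,a_0),\dots,s_{t-1},a_{t-1},r(s_{t-1},a_{t-1}),s_t)$$
and of an independent random seed. It is *blind* if it ignores the rewards. For fixed $r$, it acts as an ordinary policy with an occupation measure $\rho(\pi,r)$. Hence its expected discounted reward satisfies
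$$V(\pi,r)=\rho(\pi,r)^{\mathrm T}r\le V^*(r).\tag{1}$$
For an uncertainty set $\mathcal D$, we consider
$$y_{\rm obs}=\sup\Big\{y:\ \sup_{F\in\mathcal D}\mathbb P_F\big(V(\pi,\hat R)<y\big)\le\epsilon\ \text{ for some }\pi\Big\}.$$
Restricting to blind policies gives the value $y_{\rm blind}$ studied in [16].

Fix a rational $\epsilon\in(0,1)$. The input of the *observed-reward problem* consists of an MDP, the parameters of $\mathcal D$ and a threshold $y$, all rational, together with an integer $N$ in unary. This integer bounds $1/(1-\alpha)$ and the absolute values of the data. The task is to distinguish two cases:

- **Yes:** some $\pi$ has $\sup_{F\in\mathcal D}\mathbb P_F(V(\pi,\hat R)<y)\le\epsilon$.
- **No:** every $\pi$ has $\sup_{F\in\mathcal D}\mathbb P_F(V(\pi,\hat R)<y-1/N)>\epsilon+1/N$.

Completeness always refers to this promise problem, under polynomial-time many-one reductions.

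Let $\lfloor r\rfloor$ denote coordinatewise rounding down to a grid whose mesh $\Delta$ has polynomial bit length. The next two lemmas are used in both PSPACE results.

**Lemma 1.** *Let $\Gamma$ be a set of grid vectors with polynomially bounded entries, with membership decidable in polynomial space. There is a polynomial-space test with the following properties.*

1. *It accepts if some policy has $V(\pi,r)\ge y$ for all $r\in\Gamma$.*
2. *If it accepts, some policy has $V(\pi,r)\ge y-1/N$ whenever $\lfloor r\rfloor\in\Gamma$.*

**Lemma 2.** *Suppose we are given an MDP, vectors $\xi_1,\dots,\xi_H\in[0,1]^n$, an index set $I$ with $|I|=\epsilon(H-1)$, and numbers $y,\tau\in(0,1)$, with $1/\tau$ and $1/(1-\alpha)$ polynomially bounded. It is PSPACE-hard to distinguish the following cases.*

*(a) Some policy has $V(\pi,r)\ge y$ whenever $\|r-\xi_i\|_2\le\tau$ for some $i\notin I$.*

*(b) Every policy has $V(\pi,\xi_i)<y-\tau$ for at least $|I|+1$ indices $i$.*

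The proofs are in Appendices A and B. Note that $|I|/H=\epsilon-\epsilon/H$ and $(|I|+1)/H=\epsilon+(1-\epsilon)/H$.

## 3 Moments based uncertainty sets

Let the support $\Xi$ be $\mathbb R^n$ or $\mathbb R^n_+$, let $\mu$ be interior to $\Xi$, and let $\Sigma\succ0$. Put $C_F=\mathbb E_F(\hat R-\mu)(\hat R-\mu)^{\mathrm T}$. The sets of [16] consist of the distributions on $\Xi$ satisfying, respectively,

- $\mathcal D_1$: $\ \mathbb E_F\hat R=\mu$ and $C_F=\Sigma$;
- $\mathcal D_2$: $\ \mathbb E_F\hat R=\mu$ and $C_F\preceq\delta_0\Sigma$;
- $\mathcal D_3$: $\ (\mathbb E_F\hat R-\mu)^{\mathrm T}\Sigma^{-1}(\mathbb E_F\hat R-\mu)\le\delta_1$ and $C_F\preceq\delta_2\Sigma$.

Here $\delta_0,\delta_2>0$ and $\delta_1\ge0$.

### 3.1 Sets for which observation has no value

**Theorem 1.** *For $\mathcal D_2$ and $\mathcal D_3$ with either support, and for $\mathcal D_1$ with full support, $y_{\rm obs}=y_{\rm blind}$. The equality persists if $\hat R$ is revealed before the first action. The observed-reward problem is solvable in polynomial time.*

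The proof combines the minimax theorem with the classical two-point reduction behind Chebyshev bounds [14]. See [11, 22] for the convexity of the blind problem.

**Proof.** First let $\mathcal D$ be $\mathcal D_2$ or $\mathcal D_3$. By Jensen's inequality, replacing $\hat R$ by a conditional expectation keeps its law in $\mathcal D$. Consider the pairs $(r,r')$ such that the law with mass $\epsilon$ at $r$ and mass $1-\epsilon$ at $r'$ lies in $\mathcal D$. They form a nonempty compact convex set. Let $\mathcal U$ be its projection on $r$. By the minimax theorem,
$$v:=\min_{r\in\mathcal U}V^*(r)=\max_{\rho\in\mathcal Q_\alpha(\gamma)}\min_{r\in\mathcal U}\rho^{\mathrm T}r.\tag{2}$$

Let $\rho$ attain the maximum. Suppose that $\mathbb P_F(\rho^{\mathrm T}\hat R<v)>\epsilon$ for some $F\in\mathcal D$. Using an independent coin, choose a sub-event of probability exactly $\epsilon$. The conditional mean $r$ of $\hat R$ on this sub-event lies in $\mathcal U$ and has $\rho^{\mathrm T}r<v$, a contradiction. Hence $y_{\rm blind}\ge v$.

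Let $r$ attain the minimum in (2), with companion $r'$. For $q\in(\epsilon,1)$, put $r_q=(\epsilon r+(q-\epsilon)r')/q$. The law with mass $q$ at $r_q$ and mass $1-q$ at $r'$ is obtained by conditional expectation, so it lies in $\mathcal D$. By (1), no controller can guarantee more than $V^*(r_q)$, whatever it knows. Letting $q\downarrow\epsilon$ gives $y_{\rm obs}\le v$.

For $\mathcal D_1$ with full support, use the value $v$ of $\mathcal D_2$ with $\delta_0=1$. The lower bound holds because $\mathcal D_1\subset\mathcal D_2$. For the upper bound, let $C\preceq\Sigma$ be the covariance of the last two-point law. Replace its atom at $r'$ by $\mathcal N(r',(\Sigma-C)/(1-q))$. The resulting law lies in $\mathcal D_1$ and keeps the atom at $r_q$.

Finally, (2) is a bounded convex program with the relative interior point $(r,r')=(\mu,\mu)$. The ellipsoid method solves it within $1/(3N)$ in polynomial time. ∎

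### 3.2 Known mean and covariance under nonnegative support

Let $M=\mathbb E(1,\hat R)(1,\hat R)^{\mathrm T}$ be the prescribed moment matrix. We require the following quantitative Slater condition of the input: every symmetric matrix within Frobenius distance $1/N$ of $M$ is the moment matrix of a finite nonnegative measure on $\mathbb R^n_+$. We write $\circ$ for the Frobenius inner product.

**Theorem 2.** *For $\mathcal D_1$ with nonnegative support, the observed-reward problem is PSPACE-complete.*

**Proof.** *Membership.* Put $\beta=1/(4N\operatorname{tr}M)$ and $q_Y(r)=(1,r)^{\mathrm T}Y(1,r)$. Enumerate the symmetric matrices $Y$ whose entries are multiples of $\beta/(2n+2)$ and which satisfy
$$\|Y\|_F\le N+n+2,\qquad Y-\tfrac\beta2\,\mathrm{Id}\ \text{ is copositive},\qquad Y\circ M\le\epsilon+\tfrac1{2N}.$$
Copositivity is in coNP [15]. Accept if, for some such $Y$, the test of Lemma 1 accepts the set $\Gamma$ of nonnegative grid vectors with $q_Y<1$. These vectors have norm at most $\sqrt{2/\beta}$.

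Suppose that we accept. For a fine enough mesh, every $F\in\mathcal D_1$ satisfies
$$\mathbb P_F(\lfloor\hat R\rfloor\notin\Gamma)\le\mathbb E_F\,q_Y(\lfloor\hat R\rfloor)\le Y\circ M+\tfrac1{2N}\le\epsilon+\tfrac1N.$$
So the instance is not a No instance.

Conversely, take a Yes instance with policy $\pi$, and let $B=\{r\ge0:V(\pi,r)<y\}$. The supremum of the mass of $B$ over measures with a given moment matrix is a finite, concave and positively homogeneous function of that matrix. It has a supergradient $Y_0$ at the interior point $M$. Homogeneity gives $Y_0\circ M\le\epsilon$ and $q_{Y_0}\ge\mathbf 1_B$ on $\mathbb R^n_+$. The linear form $Y_0$ is nonnegative on the ball of radius $1/N$ around $M$, so $\|Y_0\|_F\le N$.

Round $Y_0+\beta\,\mathrm{Id}$ with Frobenius error at most $\beta/2$. This gives an enumerated matrix whose set $\Gamma$ misses $B$, so we accept.

*Hardness.* Take an instance of Lemma 2 and add $H$ unreachable pairs. Write reward vectors as $(r,z)$ with $z\in\mathbb R^H$. Let $F_0$ be uniform on the points $(\xi_i,e_i)$. Let $F_1$ be uniform on the points $0$, $e_i$ and $e_i+e_j$ $(i\le j)$ of $\mathbb R^{n+H}$. Prescribe the moments of $(1-\lambda)F_0+\lambda F_1$.

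The moment matrices of the atoms of $F_1$ form a basis of the symmetric matrices, with polynomially bounded inverse given by finite differences. Hence the Slater condition holds for $N\ge\mathrm{poly}/\lambda$.

The quadratic function
$$w(r,z)=\Big(\sum_i z_i-1\Big)^2+\sum_{i\ne j}z_iz_j+\Big\|r-\sum_i z_i\xi_i\Big\|_2^2$$
is nonnegative on the orthant and vanishes on the atoms of $F_0$. Thus $\mathbb E_Fw\le\lambda\cdot\mathrm{poly}$ for every $F\in\mathcal D_1$.

Let $\eta=\min\{1/(4H),\tau/(4n)\}$. If $w\le\eta^2$, the largest coordinate $z_i$ is at least $1/(2H)$, so the other coordinates of $z$ sum to at most $\eta$. It follows that $|z_i-1|\le2\eta$ and $\|r-\xi_i\|_2\le\tau$.

In case (a), the policy can therefore fail only if $w>\eta^2$ or $\sum_{i\in I}z_i\ge1-2\eta$. By Markov's inequality, this has probability at most
$$\frac{\lambda\cdot\mathrm{poly}}{\eta^2}+\frac{\epsilon-\epsilon/H+2\lambda}{1-2\eta}.$$
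In case (b), every policy earns less than $y-\tau$ with probability at least $(1-\lambda)(\epsilon+(1-\epsilon)/H)$ under the mixture. Choose $\lambda$ to be a small inverse polynomial, and then $N$ to be a large polynomial. The two cases become Yes and No. ∎

## 4 Statistical distance based uncertainty sets

### 4.1 Uncertainty set with $\phi$-divergence distance

Let $\nu$ be a nondegenerate normal distribution, and let $\mathcal D_4=\{F:I_\phi(F,\nu)\le\theta_\phi\}$. We fix $\theta_\phi\ge0$ and one of the four divergences of [16]: Kullback–Leibler, variation, modified $\chi^2$ or Hellinger. The choice $\theta_\phi=0$ is the model of [10].

As in [13], Jensen's inequality on a Borel set $B$ and on its complement gives $\sup_{F\in\mathcal D_4}F(B)=g(\nu(B))$ for $0<\nu(B)<1$, where
$$g(u)=\max\Big\{v\in[0,1]:\ u\,\phi\big(\tfrac vu\big)+(1-u)\,\phi\big(\tfrac{1-v}{1-u}\big)\le\theta_\phi\Big\}.$$
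The constraint is jointly convex in $(u,v)$, so $g$ is concave. Since $u\le g(u)\le1$, it is strictly increasing wherever $g<1$.

We take $\theta_\phi$ rational and assume $g(0+)<\epsilon$, because otherwise no $y$ is feasible. There is then a unique $\epsilon_0$ with $g(\epsilon_0)=\epsilon$, and $g$ is bi-Lipschitz near $\epsilon_0$. Thus it suffices to study the probability of failure under $\nu$ at the level $\epsilon_0$. This level can be computed to inverse polynomial accuracy by a grid search.

**Theorem 3.** *For $\mathcal D_4$, the observed-reward problem is NEXP-complete. It remains NEXP-hard when $\nu=\mathcal N(0,\mathrm{Id})$.*

For comparison, when $\nu=\mathcal N(0,\mathrm{Id})$ and $\epsilon_0<1/2$, the blind problem is just the minimization of $\|\rho\|_2$ over $\mathcal Q_\alpha(\gamma)$.

The idea is that $V(\pi,r)$ averages over trajectories that see different coordinates of $r$. The chance constraint judges them jointly, so they behave like provers who cannot communicate, as in [4, 7]. There are two obstacles. Rewards are linear, so the verifier's test must be encoded in a variance. Also, trajectories can share an independent reward only by passing through the same state, after which the MDP cannot tell them apart. We make them identify themselves through small bets.

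**Definition 1.** A *chain game* has players $k=0,\dots,m$ and a finite set of questions, each with a finite set of answers. The questions include $c_1,\dots,c_m$, whose answers are $0$ and $1$. A *label* is a triple $(k,v,a)$ of a player, a question and an answer. Some pairs of distinct labels are declared to *conflict*.

For independent uniform $x,x'\in\{0,1\}^m$, player $k$ sees
$$u^k=(x'_1,\dots,x'_k,x_{k+1},\dots,x_m).$$
In a *strategy*, player $k$ answers every question as a function of $u^k$, and must answer $c_i$ by $u^k_i$. The strategy *loses* if two of the resulting labels conflict.

**Lemma 3.** *It is NEXP-hard to distinguish chain games with a strategy that never loses from those in which every strategy loses with probability at least $\delta$. Here $1/\delta$ is given in unary.*

The proof is in Appendix C. We call the two kinds of games *positive* and *negative*.

Fix a game with $d$ questions and $\Lambda$ labels, and put $b=(m+1)d$. Let $h$ be the reciprocal of a large integer. Below, $O(\cdot)$ hides factors that are polynomial in the size of the game and independent of $h$, the policy and all thresholds.

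We first build an undiscounted MDP whose states carry weights. States of positive weight have one action. Unspecified weights are zero.

1. The initial state $s_0$ has weight $1$ and leads to $s_1$. There the controller chooses *stop*, which ends the process, or *go*.

2. There are *lane states* $A_1,\dots,A_m,B_1,\dots,B_m$, each of weight $h^5$. After *go*, the process follows the route $A_1\cdots A_KB_{K+1}\cdots B_m$, with $K$ uniform on $\{0,\dots,m\}$. This is Markovian. Writing $A_0$ for *go*, move from $A_i$ to $B_{i+1}$ with probability $1/(m+1-i)$, and otherwise to $A_{i+1}$. From $B_i$, move to $B_{i+1}$. Denote the $i$th state of route $k$ by $[k,i]$.

3. Both $A_m$ and $B_m$ lead to a *hub*, where the controller declares a player $k$. The process moves to a state $(k,v)$ with a uniform question $v$, and the controller picks an answer $a$. This produces a label $\ell=(k,v,a)$.

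4. There is one *test state* for each pair of distinct nonconflicting labels, attached to both labels. Add private test states so that exactly $\Lambda$ are attached to each label. Test states have weight $h^4$. With probability $1-h^2$, the label $\ell$ leads to a uniform attached test state. The process then visits a state $s_2$ of weight $1$ and ends.

5. With the remaining probability $h^2$, a uniform lane state $J$ is drawn. The process moves to $J$ with probability $\chi(\ell,J)$. Otherwise it skips $J$ and moves according to the transition law of $J$. Here $\chi(\ell,J)=a$ if $v=c_i$ and $J=[k,i]$ for some $i$, and $\chi(\ell,J)=1/2$ otherwise.

Every state-action pair carries an independent standard normal variable, which is observed when the pair is used. Let $\omega$ be the vector of these variables. The payoff is
$$W=\sum_s\operatorname{weight}(s)\,n_s\,\omega_s,$$
where $n_s$ is the expected number of visits to $s$ given $\omega$. Let $W'$ be the corresponding payoff of the process started with *go*.

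Let $\Phi$ be the standard normal distribution function, and define
$$L_*=\frac1{2d\sqrt{2\pi}},\qquad G_*=\frac{b\Lambda+b(b-1)}{(b\Lambda)^2},\qquad\delta'=\frac{\delta}{(b\Lambda)^2},$$
$$P_*(t)=\Phi(-t)+\Phi'(t)\Big(h^7L_*+\frac t2h^8G_*\Big).$$

**Lemma 4.** *For a positive game, some policy has $\mathbb P(W'\ge t)\ge P_*(t)-O(h^9)$ for all $t>0$. For a negative game, every policy and every $t>0$ satisfy*
$$\mathbb P(W'\ge t)\le P_*(t)-t\,\Phi'(t)\,\delta'h^8+O(h^9).$$

**Proof.** *Step 1: reduction to a mean and a variance.* Put
$$L=\sum_{\text{lane }s}n_s\omega_s,\qquad Z=\sum_{\text{test }s}n_s^2\le1.$$
No decision follows a test state. Condition on all variables except those of the test states and $s_2$. Then $W'$ is normal, with mean $h^5L$ and variance $1+h^8Z$.

The second derivatives of $(u,v)\mapsto\Phi((u-t)/\sqrt{1+v})$ are bounded on $\mathbb R\times[0,\infty)$, uniformly in $t$. Also, $\mathbb EL^2=O(1)$. Taylor's formula gives
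$$\mathbb P(W'\ge t)=\Phi(-t)+\Phi'(t)\Big(h^5\,\mathbb EL+\frac t2h^8\,\mathbb EZ\Big)+O(h^{10}).\tag{3}$$

*Step 2: the mean.* Let $K'$ be the first declaration at the hub, and let $Y_v$ be the answer that would then be given to $v$. These are functions of $K$, the seed, the lane variables on route $K$ and the variables of weight zero. Let $\mathcal E$ be the event that $K'\ne K$, or that $Y_{c_i}\ne\mathbf 1\{\omega_{[K,i]}>0\}$ for some $i$. Put $\zeta=\mathbb P(\mathcal E)$.

The first route is independent of $\omega$, so it contributes zero to $\mathbb EL$. So does the part of the second pass after $J$, whose law does not depend on whether $J$ was skipped. Later passes contribute $O(h^4)$. Since $\mathbb E\omega_J=0$, we obtain
$$\mathbb EL=\frac{h^2}{2md}\sum_{i=1}^m\mathbb E\Big[\omega_{[K',i]}\big(Y_{c_i}-\tfrac12\big)\Big]+O(h^4).$$

Given $K$, the variable of layer $i$ that lies off route $K$ is independent of $(K',Y_{c_i})$. Hence the event $[K',i]\ne[K,i]$ contributes zero to the $i$th term. Therefore
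$$\mathbb EL=h^2L_*-\frac{h^2}{2md}\,\mathbb E\Omega+O(h^4),$$
where
$$\Omega=\sum_{i=1}^m\Big(\tfrac12|\omega_{[K,i]}|-\mathbf 1\{[K',i]=[K,i]\}\,\omega_{[K,i]}\big(Y_{c_i}-\tfrac12\big)\Big).$$

Every summand is nonnegative, and $\Omega=0$ outside $\mathcal E$. Distinct routes differ in some layer, so $\Omega\ge\frac12\min_i|\omega_{[K,i]}|$ on $\mathcal E$. This minimum is at most $u$ with probability at most $mu$. Thus $\mathbb E\Omega\ge\frac u2(\zeta-mu)$. Taking $u=\zeta/(2m)$ gives
$$\mathbb EL\le h^2L_*-\frac{h^2\zeta^2}{16m^2d}+O(h^4).\tag{4}$$

*Step 3: the variance.* For a probability vector $q$ on the labels, let
$$G(q)=\sum_{\text{test }s}\Big(\frac1\Lambda\sum_{\ell\text{ attached to }s}q_\ell\Big)^2.$$
This function is convex and $2$-Lipschitz in the $\ell_1$ norm. If $q$ is uniform on $b$ labels containing $c$ conflicting pairs, counting shared test states gives
$$G(q)=G_*-\frac{2c}{(b\Lambda)^2}.\tag{5}$$

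Let $q(\omega)$ be the law of the first label given $\omega$. Then $Z=G(q(\omega))+O(h^2)$. Correct the first label by replacing $K'$ with $K$ and each $Y_{c_i}$ with $\mathbf 1\{\omega_{[K,i]}>0\}$, keeping the other answers. The law $\tilde q(\omega)$ of the corrected label satisfies $\mathbb E\|q-\tilde q\|_1\le2\zeta$.

Give the players independent seeds, and let player $k$ give the corrected answers of route $k$. Then $\tilde q(\omega)$ is the average, over the seeds, of the uniform law on the $b$ resulting labels.

Now fix the seeds, the variables of weight zero and the absolute values of the lane variables. The bits $x'_i=\mathbf 1\{\omega_{A_i}>0\}$ and $x_i=\mathbf 1\{\omega_{B_i}>0\}$ remain independent and uniform. The answers form a strategy in the sense of Definition 1. For a negative game, convexity and (5) therefore give
$$\mathbb EZ\le G_*-2\delta'+4\zeta+O(h^2).\tag{6}$$

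*Step 4: conclusion.* Insert (4) and (6) into (3). The terms containing $\zeta$ satisfy
$$2th^8\zeta-\frac{h^7\zeta^2}{16m^2d}\le16m^2d\,t^2h^9.$$
Since $(1+t^2)\Phi'(t)$ is bounded, the second claim follows.

For a positive game, declare the true route and answer by a strategy that never loses. Then $\Omega=0$ and $G(q(\omega))=G_*$, so (3) gives the first claim. ∎

**Proof of Theorem 3.** *Hardness.* Condition on $\omega_{s_0}$, and let $\lambda$ be the conditional probability of *go*. Then $W=\omega_{s_0}+\lambda W'$, where $W'$ is the payoff of the policy conditioned on *go*.

If $\omega_{s_0}\ge y$, stopping achieves $W\ge y$ with certainty. If $t=y-\omega_{s_0}>0$, then $W\ge y$ implies $W'\ge t$, and the two are equivalent when $\lambda=1$. Define
$$\Psi(y)=\Phi(-y)+\int_0^\infty\Phi'(y-t)P_*(t)\,dt.$$
This function is Lipschitz, and it tends to $1$ and $0$ as $y\to-\infty$ and $y\to+\infty$. These properties are uniform in the game and in $h$. Hence there is a compact interval, depending only on $\epsilon_0$, on which $\Psi$ takes all values near $1-\epsilon_0$.

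On a neighbourhood of this interval, $\int_0^\infty t\,\Phi'(t)\Phi'(y-t)\,dt$ is at least a constant $c_0>0$. By Lemma 4, the supremum of $\mathbb P(W\ge y)$ over policies is there
$$\ge\Psi(y)-O(h^9)\quad\text{(positive game)},\qquad\le\Psi(y)-c_0\delta'h^8+O(h^9)\quad\text{(negative game)}.\tag{7}$$
By numerical integration and a grid search, find a rational $y$ in the interval with
$$\big|\Psi(y)-(1-\epsilon_0)-\tfrac12c_0\delta'h^8\big|\le h^9.$$

It remains to remove the weights. Set $\alpha=1-h^{20}$. At each state of weight $\sigma>0$, add a self-loop of probability $1-h^{10}/\sigma$, so that a visit lasts $\sigma h^{-10}$ steps on average. Replace the end of the process by a uniform jump to one of $h^{-40}$ absorbing states. Let all rewards be independent standard normal variables.

Holding times can be ignored, or simulated with the seed. Thus the policies of the two models correspond. The absorption time $T$ has $\mathbb E[T^2\mid\omega]=O(h^{-20})$, and
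$$h^{-10}V=h^{10}\,\mathbb E\Big[\sum_{t<T}\alpha^t\,\omega(X_t,A_t)\,\Big|\,\omega\Big]+h^{-10}\,\mathbb E[\alpha^T\mid\omega]\;\bar\omega.$$
Here $\bar\omega\sim\mathcal N(0,h^{40})$ is the average reward of the absorbing states.

Without discounting, the states of positive weight contribute exactly $W$ to the first term. The other states, and the effect of discounting, each contribute $O(h^{10})\|\omega\|_\infty$. Hence
$$|h^{-10}V-W|\le O(h^{10})\|\omega\|_\infty+h^{-10}|\bar\omega|.$$
By Markov's inequality for the ninth moment, the right side exceeds $h^9$ with probability $O(h^9)$.

Use the threshold $h^{10}y$ and $N=h^{-40}$. By (7) and the Lipschitz property of $\Psi$, a positive game gives a policy that succeeds with probability at least
$$1-\epsilon_0+\tfrac12c_0\delta'h^8-O(h^9).$$
For a negative game, every policy reaches even $h^{10}y-1/N$ with probability at most
$$1-\epsilon_0-\tfrac12c_0\delta'h^8+O(h^9).$$
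Take $1/h$ to be a sufficiently large polynomial. Since $g$ is bi-Lipschitz near $\epsilon_0$, these are Yes and No instances of polynomial size.

*Membership.* Choose $\eta>0$ of order $1/N$ with $g(\epsilon_0+4\eta)\le\epsilon+1/N$. Choose a box of polynomial radius with $\nu$-mass at least $1-\eta$. Choose $\Delta\le1/(8N)$ so that the density of $\nu$ varies by a factor of at most $1+\eta/2$ on each grid cell of the box.

Let $\pi$ be the policy of a Yes instance. Averaging over offsets gives a vector $z\in[0,\Delta)^n$ such that the cells $r+[0,\Delta)^n$ of the box with $V(\pi,r+z)\ge y$ have total mass at least $1-\epsilon_0-2\eta$. Modify $\pi$ by replacing each observed reward $r(s,a)$ with $\lfloor r(s,a)\rfloor+z(s,a)$. The new policy depends only on rounded observations, and it earns at least $y-\Delta$ on these cells.

Truncate this policy at a polynomial horizon, and round its action probabilities to polynomially many bits. This can be done with total error at most $1/(8N)$ on the box. The result is a table of exponential size.

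The verifier guesses such a table and evaluates it at the corner of every cell. It adds up, within a factor $1+\eta$, the masses of the cells with value at least $y-1/(2N)$. It accepts if the sum is at least $1-\epsilon_0-3\eta$. The table above is accepted. Any accepted table earns at least $y-1/N$ outside a set of $\nu$-mass at most $\epsilon_0+4\eta$, which excludes a No instance. ∎

**Corollary 1.** *No polynomial-time algorithm solves the observed-reward problem for $\mathcal D_4$. Unless PSPACE = NEXP, it has no mixed-integer SOCP, copositive or biconvex polynomial reformulation that can be constructed in polynomial time.*

**Proof.** The time hierarchy theorem gives P ≠ NEXP. Each listed reformulation is a sentence over the reals with at most two quantifier blocks. Such sentences are decidable in polynomial space [19]. ∎

### 4.2 Uncertainty set with Wasserstein distance

Let $\mathcal D_5$ consist of the distributions on $\Xi$ within $1$-Wasserstein distance $\theta_W$ of the empirical law of $\xi_1,\dots,\xi_H\in\Xi$, for the Euclidean norm. We require $1/N\le\theta_W\le N$.

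Let $B\subset\Xi$ be a Borel set and $d_i=\operatorname{dist}(\xi_i,B)$. We use the known formula (see [9])
$$\sup_{F\in\mathcal D_5}F(B)=w(d):=\sup\Big\{\frac1H\sum_iq_i:\ q\in[0,1]^H,\ \frac1H\sum_iq_id_i\le\theta_W\Big\}.\tag{8}$$
Indeed, moving a fraction $q_i$ of the $i$th atom into $B$ costs at least $q_id_i/H$. Conversely, any strictly smaller multiple of a feasible $q$ can be moved to nearly closest points of $B$.

**Theorem 4.** *For $\mathcal D_5$ with either support, the observed-reward problem is PSPACE-complete.*

**Proof.** *Hardness.* In Lemma 2, take $\theta_W=\epsilon\tau/H$. In case (a), formula (8) bounds the probability of failure by $|I|/H+\theta_W/\tau=\epsilon$. In case (b), the empirical law itself gives a No instance for a large polynomial $N$.

*Membership.* Put $D=4N^2$ and $\eta=1/(8N^2)$. We first show that
$$d'_i\ge\min(d_i,D)-\eta\ \text{ for all }i\quad\Longrightarrow\quad w(d')\le w(d)+1/N.\tag{9}$$
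Let $q$ be feasible for $d'$. The indices with $d_i>D$ carry mass at most $\theta_W/(D-\eta)$. Discard them and multiply the rest by $\theta_W/(\theta_W+\eta)$. The result is feasible for $d$. The total loss is at most $\theta_W/(D-\eta)+\eta/\theta_W\le1/N$.

Use a grid whose cells have diameter at most $\eta/2$. Enumerate the vectors $d'\in[0,D]^H$ whose entries are multiples of $\eta/2$ and which satisfy $w(d')\le\epsilon+1/N$. For each one, let $\Gamma$ consist of the grid vectors $r\in\Xi$ such that $\|r-\xi_i\|_2<d'_i+\eta/2$ for some $i$ with $d'_i>0$. Accept if the test of Lemma 1 accepts one of these sets.

If we accept, some policy earns at least $y-1/N$ whenever $r\in\Xi$ and $\|r-\xi_i\|_2<d'_i$ for some $i$. By (8), the instance is not a No instance.

For a Yes instance, let $d$ be the vector of distances to the failure set of its policy. Let $d'_i$ be the largest multiple of $\eta/2$ not exceeding $\min(d_i,D)-\eta/2$, or $0$ if this is negative. By (9), this vector is enumerated. Its set $\Gamma$ misses the failure set, so we accept. ∎

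## 5 A machine with two operating modes

Consider a machine with one state and two modes, with rewards $r_1$ and $r_2$. The policy that tries both modes in random order and then keeps the better one earns
$$V(\pi,r)=\frac{r_1+r_2}{2}+\alpha^2\,\frac{|r_1-r_2|}{2}.\tag{10}$$
This is at least the reward of the blind policy $\rho=(1/2,1/2)$, for every $r$. Let $\epsilon<1/2$.

For $\mathcal D_4$ with $\nu=\mathcal N(0,\mathrm{Id})$, that blind policy is the best one. The second term of (10) is independent of the first and almost surely positive, so $y_{\rm obs}>y_{\rm blind}$.

For $\mathcal D_5$ with samples $(1,0)$ and $(0,1)$, we have $y_{\rm blind}\le1/2$. Since (10) is $1$-Lipschitz, formula (8) gives $y_{\rm obs}\ge(1+\alpha^2)/2-\theta_W/\epsilon$.

For $\mathcal D_1$ with full support, $\mu=0$ and $\Sigma=\mathrm{Id}$, both values equal $-\sqrt{(1-\epsilon)/(2\epsilon)}$. The minimizer in (2) has $r_1=r_2$, so the comparison gains nothing in the worst case.

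## 6 Conclusions

Observation of the rewards separates uncertainty sets that are interchangeable for blind policies.

| Uncertainty set | Observed-reward problem |
|---|---|
| $\mathcal D_1$ with full support; $\mathcal D_2$; $\mathcal D_3$ | polynomial time, and $y_{\rm obs}=y_{\rm blind}$ |
| $\mathcal D_1$ with nonnegative support; Wasserstein | PSPACE-complete |
| $\phi$-divergence; a single normal law | NEXP-complete |

In the second row, the region on which a policy must succeed has a short description, given by a quadratic function or a list of radii. This is what keeps those problems in PSPACE. Our reductions use inverse polynomial gaps and discount factors close to one. We do not know whether Theorem 3 holds with a constant gap in probability.

## Appendix A: Proof of Lemma 1

We run multiplicative weights in polynomial space, in the spirit of [12]. If $\Gamma$ is empty, accept. Otherwise, it suffices to estimate $\sup_\pi\min_{r\in\Gamma}V(\pi,r)$ within $1/(4N)$, and to accept when the estimate is at least $y-1/(2N)$. Indeed, a policy that rounds its observations down and then follows $\pi$ earns $\rho(\pi,\lfloor r\rfloor)^{\mathrm T}r\ge V(\pi,\lfloor r\rfloor)$.

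Truncate at a polynomial horizon, and rescale the truncated value affinely to a payoff $u(\pi,r)\in[0,1]$. Let $v=\sup_\pi\min_{r\in\Gamma}u(\pi,r)$, and let $\beta\le1/2$ be a small inverse polynomial. Start from $w_1\equiv1$. Let $\pi_k$ be a deterministic best response to the distribution proportional to $w_k$, with expected payoff $v_k$. Put
$$w_{k+1}(r)=w_k(r)\big(1-\beta u(\pi_k,r)\big).$$
By [3, Theorem 2.1],
$$\frac1K\sum_{k\le K}v_k\le\min_{r\in\Gamma}\frac1K\sum_{k\le K}u(\pi_k,r)+\beta+\frac{\ln|\Gamma|}{\beta K}.$$
Each $v_k$ is at least $v$, and a mixture of policies is a policy. Thus the left side lies in $[v,v+2\beta]$ for a polynomial $K$.

Given a subroutine for $w_k$, the action of $\pi_k$ after any history is found by depth-first backward induction, with a fixed rule for ties. At each history, the induction sums the weights of the vectors in $\Gamma$ that agree with the observed rewards. Then $u(\pi_k,r)$ is found by summing over trajectories.

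Hence $w_{k+1}(r)$ and $v_k$ require only polynomial space beyond that used for $w_k$. All numbers have a common denominator of polynomial length, and the recursion has depth $K$. The total space is polynomial. ∎

## Appendix B: Proof of Lemma 2

We use clauses as hidden scenarios, following [17]. PSPACE has public-coin interactive proofs with perfect completeness [20]. Encoding the verifier by clauses shows that the following problem is PSPACE-hard. A formula has $M$ clauses, and its variables $x_1,\dots,x_m$ are set in order, each by the controller or by a fair coin. Either some strategy satisfies the formula with probability $1$, or every strategy does so with probability at most $1/2$.

Build an MDP whose state at time $i\in\{1,\dots,m\}$ is the chosen literal of $x_i$. At time $m+1$, the controller *guesses* one of $2M$ absorbing states. Take
$$\alpha=1-\frac1{2m+4},\qquad \beta=\alpha^{m+2}\ge\frac12,\qquad\tau=\frac1{100M^2},\qquad y=\beta-\tau.$$
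Scenario $j\in\{1,\dots,2M\}$ pays $3\tau j$ at the literals of clause $\lceil j/2\rceil$. It pays $1$ at the $j$th absorbing state and $0$ elsewhere.

A strategy that always satisfies the formula visits a literal of that clause. Rounding the observed rewards to multiples of $3\tau$ then reveals $j$, even after a perturbation of size $\tau$. Guessing $j$ earns at least $y$.

In the other case, run any policy with all observations equal to zero. Some fixed clause is falsified with probability at least $1/(2M)$. On this event, the runs under both scenarios of that clause coincide with the zero run up to and including the guess. In one of the two scenarios, the guess is therefore wrong with probability at least $1/(4M)$. The value there is at most
$$\beta-\frac{\beta}{4M}+6M\tau<y-\tau.$$

Finally, write $\epsilon=a/c$ with positive integers $a<c$, and put $H=2Mc+1$. Let the $2Ma$ samples indexed by $I$ be zero. Every policy earns $0<y-\tau$ on them. Fill the other positions with the scenarios, using each at least once. ∎

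## Appendix C: Proof of Lemma 3

We use the following consequence of [5, Theorem 1.1]. For a language in NEXP and an input, one can compute in polynomial time affine maps $q_1,\dots,q_t:\mathbb F_2^m\to\mathbb F_2^m$ and a 3CNF formula $C$ with two properties.

- If the input is in the language, some $P:\mathbb F_2^m\to\{0,1\}$ has $C(P(q_1u),\dots,P(q_tu))=1$ for all $u$.
- Otherwise, for every $P$, this fails for at least a constant fraction of the points $u$.

We route these queries along the edges of the cube. Routing of this kind is a standard device in probabilistically checkable proofs; see [18].

*Step 1: constraints on the cube.* A *cube system* has Boolean variables, including $c_1,\dots,c_m$. An assignment makes each variable a function on $\mathbb F_2^m$, with $c_i(u)=u_i$. A constraint has a direction $i$, and involves at most three variables at $u$ and at most three at $u+e_i$. Let $\beta$ be the fraction of points $u$ at which some constraint fails.

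Let $T$ be an affine bijection and $E$ an affine subspace. We can impose the test
$$f(u)=f'(Tu)\quad\text{for }u\in E\tag{11}$$
as follows. By Gaussian elimination, $T$ is a product of $O(m^2)$ maps of the form $u\mapsto u+e_i$ or $u\mapsto u+u_le_i$ with $l\ne i$. Composing a variable with one such map takes one new variable and one constraint of direction $i$. Membership in $E$ is computed from $c_1,\dots,c_m$, with one variable per gate. One last constraint expresses (11).

If (11) holds everywhere, all these constraints can be satisfied. Conversely, each elementary map preserves the uniform measure. So (11) fails on a fraction at most $\mathrm{poly}\cdot\beta$ of the cube.

Order the queries by nondecreasing rank, and let $N_j$ be the kernel of the linear part of $q_j$. For $k<j$, let $E_{jk}=q_j^{-1}(\operatorname{Im}q_k)$. If this set is nonempty, there is an affine bijection $T_{jk}$ with $q_kT_{jk}=q_j$ on $E_{jk}$. To construct it, take affine sections $\sigma_j,\sigma_k$ of $q_j,q_k$ over $\operatorname{Im}q_j\cap\operatorname{Im}q_k$. The ordering provides a linear injection $\iota:N_j\to N_k$. Extend the injective affine map $\sigma_j(a)+z\mapsto\sigma_k(a)+\iota(z)$ from $E_{jk}$ to a bijection of the cube.

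Introduce variables $f_1,\dots,f_t$, and impose the following:

- the clauses of $C(f_1(u),\dots,f_t(u))$;
- $f_j(u)=f_j(u+z)$ for each $z$ in a basis of $N_j$;
- $f_j(u)=f_k(T_{jk}u)$ for $u\in E_{jk}$ and $k<j$.

For an input in the language, $f_j=P\circ q_j$ satisfies all of these.

Conversely, take any assignment. By a union bound over the basis, each shift by an element of $N_j$ changes $f_j$ on a fraction at most $\mathrm{poly}\cdot\beta$. Choosing a random representative of each coset shows that $f_j$ differs from some function $P_j\circ q_j$ on at most the same fraction.

Define $P(a)=P_k(a)$, where $k$ is the least index with $a\in\operatorname{Im}q_k$, and define $P$ arbitrarily elsewhere. The third family of tests gives $f_j=P\circ q_j$ for all $j$, outside a fraction $\mathrm{poly}\cdot\beta$. Hence $P$ fails on at most such a fraction. For an input outside the language, $\beta$ is therefore at least an inverse polynomial.

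*Step 2: the chain game.* The questions are the nonempty sets of at most four variables, and the answers are assignments to them. The question $c_i$ is the singleton $\{c_i\}$. For $k=1,\dots,m$, impose two kinds of rules on players $k-1$ and $k$.

- For each variable: if the players agree on $c_k$, they agree on that variable.
- For each constraint of direction $k$: if they disagree on $c_k$, the constraint holds, with player $k-1$ at $u$ and player $k$ at $u+e_k$.

Each rule involves at most four variables of each player. Two labels of the same player conflict if they disagree on a variable. Labels of players $k-1$ and $k$ conflict if they cover the variables of a rule and violate it.

The views $u^{k-1}$ and $u^k$ can differ only in coordinate $k$. Hence an assignment with $\beta=0$ gives a strategy that never loses.

Conversely, suppose a strategy loses with probability $\lambda$. Let $F_k$ be the assignment defined by the singleton answers of player $k$. Whenever $F_{k-1}(u^{k-1})$ and $F_k(u^k)$ violate a rule, some labels conflict. The event $x_k=x'_k$ has probability $1/2$ and is independent of the uniform vector $u^{k-1}$. Thus $F_{k-1}$ and $F_k$ differ on a fraction at most $2\lambda$. Likewise, the pair $(F_{k-1}(u),F_k(u+e_k))$ violates a constraint of direction $k$ on a fraction at most $2\lambda$.

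Every $F_k$ therefore differs from $F_0$ on a fraction at most $2m\lambda$. The assignment $F_0$ has $\beta\le m(2\lambda+4m\lambda)\le6m^2\lambda$. By Step 1, $\lambda$ is at least an inverse polynomial for inputs outside the language. ∎
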